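# On the complexity of approximating the VC dimension at every gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify every gap version of the VC dimension problem for set systems given by a circuit, up to randomized polynomial-time reductions with one-sided error. Let $2^{-\mu}$ be the probability that $k$ fair coins show at least $h$ heads, and let $H$ be the binary entropy function. Under these reductions:

- For all $1\le h\le k$, telling dimension at least $k$ from dimension less than $h$ is equivalent to deciding $\exists\forall\exists$ sentences with $\lceil\mu\rceil$ universal variables.
- For circuits with $N$ inputs and a factor $g\le2$ bounded away from 1, approximation within $g$ reduces to sentences with $N(1-H(1/g))+O(\log N)$ universal variables. It is hard for sentences with $t$ existential and $(N-2t)(1-H(1/g))-O(\log N)$ universal variables.
- For every rational $r>1$, approximation within $2-\Theta(\sqrt{(\log^rN)/N})$ is equivalent to $\Sigma_3^p$ with $O(\log^r n)$ universal bits.

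This describes the whole transition between $\mathcal{AM}$ and $\Sigma_3^p$ at the threshold found by Mossel and Umans. The main tool is a randomized construction of efficiently computable zero-error dispersers from decision trees. Their output length is within an additive logarithmic term of the limit set by the Sauer–Shelah lemma.

## 1. Introduction

The VC dimension of a collection of sets governs how many examples are needed to learn it. The cost of computing it depends on how the collection is presented. Given an incidence matrix, the problem can be solved in quasipolynomial time [6] and is LOGNP-complete [9]. Given a circuit $C(i,x)$ that decides whether element $x$ lies in set $i$, it is $\Sigma_3^p$-complete, as Schaefer showed [11].

Mossel and Umans [8] discovered that the circuit version has an approximation threshold at 2. For circuits with $N$ inputs, they proved $\Sigma_3^p$-hardness of approximation within $2-N^{-\epsilon}$ for every $\epsilon<1/4$. They also gave an Arthur–Merlin protocol that achieves the factor $2-O(\sqrt{(\log N)/N})$, and, in the journal version, proved $\mathcal{AM}$-hardness within $N^{1-\epsilon}$. Their results leave open what happens between the first two factors.

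We determine the complexity at every gap. Logarithms are to base 2. Put
$$\mu(k,h)=-\log\Big(2^{-k}\sum_{i\ge h}\binom ki\Big).$$
Under randomized reductions with one-sided error, we prove the following.

- Distinguishing $VC(C)\ge k$ from $VC(C)<h$ is equivalent to deciding $\exists\forall\exists$ sentences with $\lceil\mu(k,h)\rceil$ universal variables, for all $1\le h\le k$ (Theorems 4.1(a) and 5.1(a)).
- For fixed $\delta>0$ and $1+\delta\le g\le2$, approximation within $g$ corresponds to $N(1-H(1/g))\pm O(\log N)$ universal variables. In the hardness direction, each existential variable uses up at most two of the $N$ inputs (Theorems 4.1(b) and 5.1(b)).
- At the factor $2-\Theta(\sqrt{(\log^rN)/N})$, for rational $r>1$, the problem is equivalent to $\Sigma_3^p$ with $O(\log^rn)$ universal bits. At $2-N^{-1/2+\epsilon}$ it is $\Sigma_3^p$-complete (Theorem 6.1).

As $g\to2$,
$$N(1-H(1/g))=(1+o(1))\,\frac{(2-g)^2N}{8\ln2}.$$
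The results therefore give the critical exponent, the logarithmic correction and the leading constant. The remaining uncertainty is $O(\log N)$ universal variables, which can be enumerated at polynomial cost.

The hardness reduction of [8] is deterministic, and we do not know how to derandomize ours. This makes no difference to questions of membership in $\mathcal{AM}$, since that class is closed under our reductions.

The reduction in Section 4 is that of [8], which builds on [11]. The new ingredient is the disperser used in it (Section 3). Mossel and Umans obtain theirs from list-decodable codes. We use random decision trees whose depth is tuned so that an associated branching process stops when it becomes critical. Its expected population then matches the Sauer–Shelah bound up to a polynomial factor. The converse reduction in Section 5 combines the protocol of [8] with pairwise independent sampling [3].

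## 2. Preliminaries

**Definition 2.1.** A circuit $C(i,x)$ defines the sets $S_i=\{x:C(i,x)=1\}$. A set $Y$ is *shattered* if each of its subsets equals $Y\cap S_i$ for some $i$. The largest size of a shattered set is $VC(C)$.

**Definition 2.2.** For $1\le h\le k$, the promise problem $\mathrm{VC}(k,h)$ takes a circuit $C$. The answer is YES if $VC(C)\ge k$, and NO if $VC(C)<h$. In *VC dimension with gap $g$*, the input is $(C,k)$ and $h=\lceil k/g\rceil$. The rational number $g$ may depend on the number $N$ of inputs of $C$.

An instance of $\mathrm{QSAT}_3$ is a sentence $\exists a\,\forall b\,\exists c\ \phi(a,b,c)$, where $\phi$ is a Boolean circuit. It has $|b|$ universal variables and $|a|+|c|$ existential variables.

A *randomized reduction* runs in polynomial time, always maps YES instances to YES instances, and maps each NO instance to a NO instance with probability at least $2/3$. The parameters $k,h,N$ are given in unary. If the target problem is in $\mathcal{AM}$, then so is the original problem, because Arthur can run the reduction with public coins.

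**Lemma 2.3 (Sauer [10], Shelah and Perles [12]).** Suppose $F\subseteq\{0,1\}^k$ does not project onto $\{0,1\}^G$ for any set $G$ of $h$ coordinates. Then $|F|\le\sum_{i<h}\binom ki$. Equivalently, $F$ misses at least a $2^{-\mu(k,h)}$ fraction of the cube.

**Lemma 2.4.** Let $1\le h\le k$.

(a) $\mu(k,h-1)\ge\mu(k,h)-\log(k+1)$.

(b) If $1\le g\le2$ and $h=\lceil k/g\rceil$, then $0\le\mu(k,h)-k(1-H(1/g))\le2\log(k+1)$.

*Proof.* Part (a) follows from $\binom k{h-1}\le k\binom kh$. The first inequality in (b) is the standard bound $\sum_{i\ge\alpha k}\binom ki\le2^{kH(\alpha)}$ for $\alpha\ge1/2$.

For the second, by (a) it suffices to show that $\mu(k,h-1)\le k(1-H(1/g))+\log(k+1)$. If $h-1\le k/2$, the left side is at most 1. Otherwise $1/2<(h-1)/k<1/g$, and we apply $\binom kj\ge2^{kH(j/k)}/(k+1)$ with $j=h-1$. ∎

## 3. Dispersers that meet the Sauer–Shelah bound

Following [8], a *generalized bit-fixing source of dimension $h$* is a set $X\subseteq\{0,1\}^n$ that projects onto $\{0,1\}^G$ for some set $G$ of $h$ coordinates. A function $f:\{0,1\}^n\times[D]\to\{0,1\}^\ell$ is a *zero-error disperser for dimension $h$* if $f(X\times[D])=\{0,1\}^\ell$ for every such $X$.

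Every such disperser satisfies
$$\ell\le\mu(n,h)+\log D.\tag{1}$$
Indeed, for each $y$ the set $\{v:y\notin f(v,[D])\}$ is not a source of dimension $h$. By Lemma 2.3, at least $2^{n-\mu(n,h)}$ strings $v$ have $y\in f(v,[D])$. Summing over $y$ gives (1).

When $D=1$, the disperser condition says that for each $G$ and $y$, some assignment to $G$ forces the output $y$. Thus $f$ decodes a code for $n-h$ *localized errors*, meaning errors whose possible positions are known to the sender only. Bassalygo, Gelfand and Pinsker [2] introduced these codes, proved (1) for them, and showed by random coding that it is tight up to $O(\log n)$. Their decoder searches the whole code. Ahlswede, Bassalygo and Pinsker [1] attained the optimal asymptotic rate with polynomial complexity. That determines $\ell$ only up to $o(n)$, and near our threshold $\mu$ itself is $o(n)$. We need logarithmic loss and efficient decoding together.

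**Theorem 3.1.** Given $n\ge1$ and $0\le h\le n$, a randomized algorithm running in time $\mathrm{poly}(n)$ outputs a circuit that, with probability at least $2/3$, computes a zero-error disperser for dimension $h$. One can take either

(a) $D=12n^2$ and $\ell\ge\mu(n,h)-\log(n+1)-2$; or

(b) $D=1$ and $\ell\ge\mu(n,h)-O(\gamma^{-1}\log(n+1))$, provided $h\le(1-\gamma)n$ with $\gamma>0$.

If $h\le n/2$, then $\mu(n,h)\le1$ and $\ell=0$ suffices. So assume $h>n/2$, and put
$$\tau=n-h,\qquad\Delta=2h-n,\qquad W_L=\prod_{i=0}^{L-1}\frac{2(h-i)}{n-i}\quad(0\le L\le\Delta).$$
For a decision tree of depth $L$ that always queries a random unread coordinate, $W_L$ is the expected number of leaves whose queries all lie in a given $h$-set.

**Lemma 3.2.** We have $1=W_0\le W_1\le\dots\le W_\Delta$ and $W_\Delta\ge2^{\mu(n,h)}/(n+1)$. If $\tau>0$, $w\ge0$ is an integer and $L=\max(0,\Delta-w)$, then $W_L\ge W_\Delta\,e^{-w^2/(2\tau)}$.

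*Proof.* The factor with index $i$ equals $1+(\Delta-i)/(n-i)$, which is at least 1. Since $n-\Delta=2\tau$ and $h-\Delta=\tau$,
$$W_\Delta=\frac{2^\Delta\binom{2\tau}{\tau}}{\binom nh}\ge\frac{2^n}{(n+1)\binom nh}\ge\frac{2^{\mu(n,h)}}{n+1}.$$
Passing from $W_\Delta$ to $W_L$ removes at most $w$ factors, each at most $1+w/(2\tau)$. ∎

### The random tree

Fix $1\le L\le\Delta$ and $\ell\ge1$. For $0\le i<L$, choose
$$\rho_i:\{0,1\}^i\to\mathbb Z_{n-i},\qquad\rho_i(u)=\alpha_{i,0}+\sum_{j=1}^i\alpha_{i,j}u_j,$$
with uniformly random coefficients. Also choose a uniformly random affine map $\Lambda:\mathbb F_2^L\to\mathbb F_2^\ell$. All choices are independent.

Each of these maps takes uniform, pairwise independent values. This holds for composite moduli too. If $u_j\ne u'_j$ and the other coefficients are fixed, then $(\alpha_{i,0},\alpha_{i,j})\mapsto(\rho_i(u),\rho_i(u'))$ is a bijection.

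The tree reads $L$ bits of its input $v$. Having read the bits $u\in\{0,1\}^i$, it numbers the unread coordinates $0,\dots,n-i-1$ in increasing order and reads the one numbered $\rho_i(u)$. Having read $u\in\{0,1\}^L$, it outputs $\Lambda(u)$. This takes polynomial time, although the tree has $2^L$ leaves.

A leaf $u$ determines distinct coordinates $q_1(u),\dots,q_L(u)$, where $q_i(u)$ depends only on the bits $u_1,\dots,u_{i-1}$. The input $v$ reaches $u$ exactly when $v_{q_i(u)}=u_i$ for all $i$. For an $h$-set $G$ and $y\in\{0,1\}^\ell$, call $u$ *useful for $(G,y)$* if

- every $q_i(u)$ lies in $G$,
- $\Lambda(u)=y$, and
- $u$ has at most $L/2$ ones.

The last condition is needed only for part (b) of the theorem.

The next lemma resembles the analysis of the Chosen Path data structure of Christiani and Pagh [4], which also grows paths inside a set with one pairwise independent hash function per level. Here the branching comes from the answers to the queries, so each input follows a single path.

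**Lemma 3.3.** If $W_L\ge2^{\ell+1}$, then for each fixed $(G,y)$ the tree has a useful leaf with probability at least $1/(3n)$.

*Proof.* Let $U$ be the set of leaves with at most $L/2$ ones, so $|U|\ge2^{L-1}$. Let $Z$ count the useful leaves.

Given that the first $i$ queries on a fixed path lie in $G$, the next does so with probability $(h-i)/(n-i)$. Hence the first $j$ queries lie in $G$ with probability $2^{-j}W_j$. Each $u\in U$ is therefore useful with probability $p=2^{-L-\ell}W_L$, and $\mathbb EZ=|U|p\ge1$.

Suppose $u,u'\in U$ first differ in position $j$. They share their first $j$ queries. For $i\ge j$ their prefixes of length $i$ differ, so $\rho_i$ takes independent values on them. Conditioned on $\rho_0,\dots,\rho_{j-1}$, the two continuations are thus independent, and so are the two labels. Consequently
$$\Pr[u\text{ and }u'\text{ are useful}]=\frac{p^2}{2^{-j}W_j}\le2^jp^2,$$
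where we used $W_j\ge1$. For given $u$ and $j$ there are at most $2^{L-j}$ choices of $u'$. So
$$\mathbb EZ^2\le\mathbb EZ+|U|\,L\,2^Lp^2\le(1+2L)(\mathbb EZ)^2.$$
It follows that $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(3n)$. ∎

In both parts of the theorem we take $\ell=\max(0,\lfloor\log W_L\rfloor-1)$, so that $\log W_L-2\le\ell\le n$. If $\ell=0$, the constant function is a disperser. Otherwise $L\ge1$ and Lemma 3.3 applies. There are at most $4^n$ pairs $(G,y)$. Uniform residues are drawn by rejection sampling with a polynomial cutoff, which adds at most $0.01$ to the failure probability.

*Proof of Theorem 3.1(a).* Take $L=\Delta$. Lemma 3.2 gives the bound on $\ell$. A *batch* consists of $12n^2$ independent trees. The probability that some pair $(G,y)$ has no useful leaf anywhere in the batch is at most
$$4^n\Big(1-\frac1{3n}\Big)^{12n^2}\le(4e^{-4})^n<0.1.\tag{2}$$
Let $f(v,s)$ be the output of tree $s$ on $v$. If $X$ projects onto $\{0,1\}^G$ and $u$ is useful for $(G,y)$ in tree $s$, then some $v\in X$ reaches $u$. For this $v$ we have $f(v,s)=y$. ∎

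### Removing the seed

A useful leaf constrains only $L$ coordinates of $G$. We use the others to tell the decoder which tree to run, by means of a random code with polynomially many words. Giving the sender many random codewords to choose from is the method of [2].

*Proof of Theorem 3.1(b).* Take $w=\lceil4\sqrt{n\ln n}\,\rceil$ and $L=\max(0,\Delta-w)$. Since $\tau\ge\gamma n$, Lemma 3.2 gives the bound on $\ell$. Assume $\ell\ge1$. Then $L=\Delta-w\ge1$. Since $n/2<h<n$ and $n>w$, we have $n\ge6$.

Sample $2n$ batches, for a total of $T=24n^3$ trees. Independently, sample uniform words $z_1,\dots,z_T\in\{0,1\}^n$. To compute $f(v)$, find the word $z_s$ nearest to $v$ in Hamming distance, breaking ties by index, and run tree $s$ on $v\oplus z_s$.

By (2), every batch has a useful leaf for every pair $(G,y)$, except with probability $2n(4e^{-4})^n<0.1$. Fix trees with this property, and fix $(G,y)$. From each batch *select* a tree $s$ and a useful leaf $u^s$, without looking at the words $z_1,\dots,z_T$. Using the queries of tree $s$, define
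$$E_s=([n]\setminus G)\ \cup\ \{q_i(u^s):u^s_i=1\}.$$
Then $|E_s|\le\tau+L/2=(n-w)/2$. Say that an index $s'\in[T]\setminus\{s\}$ *threatens* the selected index $s$ if at least half of the coordinates where $z_s$ and $z_{s'}$ differ lie in $E_s$. This includes the case $z_s=z_{s'}$.

Suppose some selected $s$ is not threatened, and let $X$ project onto $\{0,1\}^G$. Choose $v\in X$ so that, on $G$, the string $v\oplus z_s$ is the indicator of $E_s\cap G$. Then $v$ agrees with $z_s$ outside $E_s$, so $v$ is strictly nearer to $z_s$ than to any other $z_{s'}$. Moreover, $v\oplus z_s$ reaches $u^s$ in tree $s$. Hence $f(v)=y$.

It remains to bound the probability that all $2n$ selected indices are threatened. Given $z_{s'}$, the set on which $z_s$ differs from it is uniformly random. Consider the number of its elements outside $E_s$ minus the number inside. This is a sum of $n$ independent terms, each ranging over an interval of length 1, and its mean is at least $w/2$. By Hoeffding's inequality [5], it is nonpositive with probability at most $e^{-w^2/(2n)}\le n^{-8}$.

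Thus, conditioned on $z_1,\dots,z_{s-1}$, the probability that a smaller index threatens $s$ is at most $Tn^{-8}\le2^{-8}$. This event is determined by $z_1,\dots,z_s$. Exposing the words in increasing order shows that any $n$ specified selected indices are all threatened by smaller indices with probability at most $2^{-8n}$. Exposing them in decreasing order gives the same bound for threats by larger indices.

If all $2n$ selected indices are threatened, then some $n$ of them are threatened from the same side. This has probability at most $2\cdot4^n\cdot2^{-8n}$. A union bound over $(G,y)$ gives $2^{1-4n}$, so the total failure probability is below $1/3$. ∎

## 4. Hardness

**Theorem 4.1.**

(a) There is a randomized reduction that, given $1\le h\le k$ and a $\mathrm{QSAT}_3$ instance with at most $\lceil\mu(k,h)\rceil$ universal variables, produces an instance of $\mathrm{VC}(k,h)$.

(b) For every $\delta>0$ there are a constant $K$ and a randomized reduction as follows. The input is $N\ge2$, a rational $g\in[1+\delta,2]$, and a $\mathrm{QSAT}_3$ instance with $t$ existential variables and at most
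$$(N-2t)(1-H(1/g))-K\log N$$
universal variables. The output is an instance of VC dimension with gap $g$ whose circuit has exactly $N$ inputs.

*Proof.* Let the sentence be $\exists a\forall b\exists c\,\phi(a,b,c)$, and let $f:\{0,1\}^k\times[D]\to\{0,1\}^{|b|}$ be given by a circuit. As in [8], take the universe $\{0,1\}^{|a|}\times[k]$ and the sets
$$S_{(a,v,c_1,\dots,c_D)}=\begin{cases}\{(a,j):v_j=1\}&\text{if }\phi(a,f(v,s),c_s)=1\text{ for all }s\in[D],\\ \emptyset&\text{otherwise.}\end{cases}$$
A circuit $C$ for this collection can be built in time polynomial in $D$ and the sizes of $\phi$ and $f$. Strings that encode no element of the universe belong to no set. Write
$$X_a=\{v\in\{0,1\}^k:\forall s\,\exists c\ \phi(a,f(v,s),c)=1\}.$$

**Claim 4.2.** For every $f$, if the sentence is true then $VC(C)\ge k$.

Choose $a$ with $\forall b\exists c\,\phi(a,b,c)$. Then $X_a=\{0,1\}^k$, so $\{a\}\times[k]$ is shattered.

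**Claim 4.3.** If $f$ is a zero-error disperser for dimension $h-1$ and $VC(C)\ge h$, then the sentence is true.

A shattered set of size $h$ lies inside a single member of the collection, so it has the form $\{a\}\times G$. Fix $j^*\in G$. Every subset that contains $(a,j^*)$ is cut out by a nonempty set whose label begins with $(a,v)$ for some $v\in X_a$. Hence $X_a$ projects onto $\{0,1\}^{G\setminus\{j^*\}}$. By the disperser property, each $b$ equals $f(v,s)$ for some $v\in X_a$ and some $s$. Therefore $\forall b\exists c\,\phi(a,b,c)$.

It remains to choose $f$. Truncating the output of a disperser leaves a disperser, so we need only make the output long enough.

For (a), apply Theorem 3.1(a) with $n=k$ and dimension $h-1$. By Lemma 2.4(a), the output length satisfies
$$\ell\ge\lceil\mu(k,h)\rceil-2\log(k+1)-3.$$
If $\ell<|b|$, add $|b|-\ell$ seed bits and copy them to the output. The result is a disperser with $D=O(k^4)$.

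For (b), encode $j$ with $\lceil\log N\rceil$ bits, and set
$$k=N-2|a|-|c|-\lceil\log N\rceil,\qquad h=\lceil k/g\rceil.$$
The hypothesis forces $N-2t\ge K\log N$, so $k\ge1$ when $K$ is large. Since $h-1<k/(1+\delta)$, Theorem 3.1(b) applies with $\gamma=\delta/(1+\delta)$. Together with Lemma 2.4, it gives $D=1$ and
$$\ell\ge k(1-H(1/g))-O_\delta(\log N)\ge(N-2t)(1-H(1/g))-O_\delta(\log N).$$
This is at least $|b|$ when $K$ is large. The circuit has $|a|+k+|c|$ inputs for the label and $|a|+\lceil\log N\rceil$ for the element, for a total of $N$. ∎

The coins are used only to build $f$, and a good $f$ works for all sentences with the same numbers of variables. They can therefore be replaced by polynomial advice.

## 5. The converse reduction

**Theorem 5.1.**

(a) There is a randomized reduction that, given $1\le h\le k$ and an instance of $\mathrm{VC}(k,h)$, produces a $\mathrm{QSAT}_3$ instance with $\lceil\mu(k,h)\rceil$ universal variables.

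(b) For $1\le g\le2$, VC dimension with gap $g$ on circuits with $N$ inputs has a randomized reduction to $\mathrm{QSAT}_3$ with at most $N(1-H(1/g))+2\log(N+1)+1$ universal variables.

*Proof.* Let $m=\lceil\mu(k,h)\rceil$, let elements be $d$-bit strings, and put $R=kd+2$. Choose independent uniformly random affine maps $A_1,\dots,A_R:\mathbb F_2^m\to\mathbb F_2^k$. Output the sentence
$$\exists x_1,\dots,x_k\ \ \forall b\in\{0,1\}^m\ \ \exists i_1,\dots,i_R\quad\bigwedge_{s=1}^R\bigwedge_{j=1}^k\big[C(i_s,x_j)=A_s(b)_j\big].$$
If $VC(C)\ge k$, a shattered set makes the sentence true for every choice of maps.

Suppose $VC(C)<h$, and fix $x_1,\dots,x_k$, not necessarily distinct. Let $F$ be the set of patterns $(C(i,x_j))_{j\in[k]}$. If $F$ projected onto all assignments to some $h$ coordinates, the corresponding elements would be distinct and shattered. So by Lemma 2.3, the complement of $F$ has density at least $2^{-m}$.

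For fixed $s$, let $Z$ count the strings $b$ with $A_s(b)\notin F$. Then $\mathbb EZ\ge1$, and pairwise independence gives $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Thus $\Pr[Z>0]\ge1/2$. The fixed tuple therefore witnesses the sentence with probability at most $2^{-R}$. There are $2^{kd}$ tuples, so the sentence is true with probability at most $1/4$. This proves (a).

For (b), note that $VC(C)\le N$. If $k>N$, output a false sentence. Otherwise use (a) and Lemma 2.4(b). ∎

## 6. The critical window

Let $\Sigma_3^p[\log^r]$ be the class of languages with a deterministic polynomial-time reduction to $\mathrm{QSAT}_3$ that uses $O(\log^rn)$ universal variables on inputs of length $n$. For $r=1$ this class is NP.

**Theorem 6.1.** Let $g(N)\in[3/2,2]$ be rational and computable in time $\mathrm{poly}(N)$. Put $\lambda(N)=(2-g(N))^2N$, and let $\Pi$ be VC dimension with gap $g$.

(a) If $\lambda=O(\log N)$, then $\Pi\in\mathcal{AM}$.

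(b) Let $\lambda=\Theta(\log^rN)$ for a rational $r>1$. Then every language in $\Sigma_3^p[\log^r]$ has a randomized reduction to $\Pi$, and $\Pi$ has a randomized reduction to a language in that class. In particular, $\Pi\in\mathcal{AM}$ if and only if $\Sigma_3^p[\log^r]\subseteq\mathcal{AM}$.

(c) If $\lambda\ge N^{\Omega(1)}$, then $\Pi$ is $\Sigma_3^p$-complete under randomized reductions.

(d) Suppose $\lambda/\log N\to\infty$ and $\Pi\in\mathcal{AM}$. Then for every $\epsilon>0$, $\mathrm{QSAT}_3$ instances of size $s$ with $m$ universal variables have Arthur–Merlin proofs verifiable in time $2^{\epsilon m}\mathrm{poly}(s)$.

Part (a) is due to [8] and is included for comparison.

*Proof.* Put $M(N)=N(1-H(1/g(N)))$. On the given range of $g$ we have $M=\Theta(\lambda)$.

Theorem 5.1(b) reduces $\Pi$ to sentences with $M(N)+O(\log N)$ universal variables. In case (a), deciding these sentences is in NP, so $\Pi\in\mathcal{AM}$. In case (b), the target can be taken to be the language of true sentences of size $s$ with at most $K'\lceil\log s\rceil^r$ universal variables, for a suitable constant $K'$. This language lies in $\Sigma_3^p[\log^r]$. In case (c), membership in $\Sigma_3^p$ holds even for the exact problem [11].

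For hardness, take a sentence of size $s$ with $m$ universal variables. It has $t\le s$ existential variables. Theorem 4.1(b) applies, and produces a circuit of size $\mathrm{poly}(N)$, whenever
$$N\ge4s\qquad\text{and}\qquad M(N)/2-K\log N\ge m.\tag{3}$$

In case (b) we have $s=\mathrm{poly}(n)$ and $m=O(\log^rn)$. Since $r>1$, condition (3) holds for large $n$ with $N=n^B$, if $B$ is a large enough constant. In case (c), take $N$ to be a large enough fixed power of $s$.

In case (d), fix $\eta>0$. For all $N\ge N_0(\eta)$ we have $M(N)/2-K\log N\ge\eta^{-1}\log N$. So (3) holds with $N=\max(N_0,4s,2^{\lceil\eta m\rceil})$. The reduction followed by the protocol for $\Pi$ takes time $N^{O(1)}$, with an exponent independent of $\eta$. Taking $\eta$ small proves (d). ∎

The conclusion of (d) would give proofs of unsatisfiability for arbitrary $m$-input circuits, verifiable in time $2^{\epsilon m}\mathrm{poly}(s)$. We know of no such proofs. The recent subexponential algorithms for 3-SAT (see [7]) concern a more restricted problem.

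For protocols that only evaluate $C$ as a black box, the obstruction is unconditional. Let $C_0(v,j)=v_j$ for $v\in\{0,1\}^k$, so that $VC(C_0)=k$. For $z\in\{0,1\}^k$, form $C_z$ by replacing each row that agrees with $z$ in at least $h$ places by the complement of $z$. No row of $C_z$ agrees with $z$ in $h$ places, so $VC(C_z)<h$. For random $z$, a run on $C_0$ with $Q$ evaluations touches a replaced row with probability at most $Q2^{-\mu(k,h)}$. Perfect completeness and soundness $1/2$ therefore require $Q\ge2^{\mu(k,h)-1}$.

Finally, the conference version of [8] states membership in $\mathcal{AM}$ for the gap $2-O(N^{-1/2}\log^pN)$ and every constant $p$. Its proof needs a binomial tail to be inverse polynomial, which holds only for $p\le1/2$. By Theorem 6.1(b), the statement for a rational $p>1/2$ would imply $\Sigma_3^p[\log^{2p}]\subseteq\mathcal{AM}$.
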